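# Dual Coordinate Descent without Exact Max-Marginals

Claude

*Autonomous unpublished manuscript*

A subgradient step in dual decomposition maximizes each subproblem once, whereas an MPLP step needs all of the subproblem's max-marginals. We ask whether this extra cost belongs to coordinate descent itself, or only to MPLP's choice among the optimal block updates. Our main example is the directed spanning tree factor of dependency parsing. We show that computing its max-marginals is equivalent to min-plus matrix multiplication, and that their differences can nevertheless all be approximated within a factor $1+\epsilon$ in near-linear time. The result is an exact block minimization step that, on $n$ words, passes to every arc at least $n/(2+2\epsilon)$ times the margin that MPLP passes. In the worst case this is optimal up to the factor $1+\epsilon$. We also give updates for matching and supermodular factors that use no max-marginals.

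## 1 Introduction

Dual decomposition bounds the value of a MAP assignment by splitting a model into subproblems that can each be maximized quickly. The bound is commonly minimized by the subgradient method, or by a block coordinate descent algorithm such as MPLP (Globerson and Jaakkola, 2008). Coordinate descent is monotone and needs no stepsize, but it asks more of the subproblems.

Sontag et al. (2012) illustrate the difficulty with the factor that forces a dependency parse to be a directed tree. One maximization takes near-linear time. They leave open how to compute the max-marginals efficiently, since the direct method solves a new tree problem for every arc, and they suggest that subgradients may be the better choice here. Separately, they observe that a block has many minimizers and that the choice among them affects the number of iterations. We connect these two observations. Can the choice of minimizer remove the need for max-marginals, without making the update any weaker than MPLP's?

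We show that it can. For the tree factor with $m$ candidate arcs, the main step is a result in sensitivity analysis. In time nearly linear in $m$, we approximate within $1+\epsilon$, for every arc at once, the increase in the optimal cost caused by forcing or forbidding that arc.

For undirected spanning trees these increases can be found exactly in near-linear time (Tarjan, 1982). Much less has been known in the directed case. Houndji et al. (2017) compute lower bounds on them from reduced costs in $O(n^2)$ time. Dey and Kavitha (2026) preprocess the graph so that, after one given arc is forbidden, a tree within a factor 2 of the optimal *total* cost can be found in $O(n^{3/2})$ time. The closest results in technique concern approximate replacement paths (Bernstein, 2010; Harada et al., 2024), and we borrow their bisection scheme. What makes it applicable is a new structural theorem on the exchange graph of an optimal directed tree.

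Section 2 describes the factors that we study, and section 3 defines the strength of a block update. Section 4 determines the complexity of exact max-marginals for the tree factor, and section 5 gives the near-linear time update. Section 6 treats matching and supermodular factors. Longer proofs are in the appendix.

## 2 Motivating Applications

In non-projective dependency parsing we have $n$ words, a root $r$, and $m$ candidate arcs, each with a binary variable. We write $e=(a,b)$ for the arc that makes $b$ the parent of the word $a$, and say that $a$ *owns* $e$. The *tree factor* is $0$ if every word has exactly one parent and following parents always leads to $r$. Otherwise it is $-\infty$. Usually all arcs are candidates, so that $m=n^2$. Other factors score groups of arcs, and dual decomposition makes them agree with the tree (Koo et al., 2010).

The *matching factor* likewise requires the selected edges of a bipartite graph, with $n$ nodes per side and $m$ edges, to form a perfect matching. Its max-marginals can be obtained from all-pairs shortest paths (Duchi et al., 2007). A *supermodular factor* is a finite supermodular function of $m$ binary variables, such as an attractive pairwise model for image segmentation.

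Maximizing a tree or matching factor together with its incoming messages amounts to minimizing a linear cost $c$. For running times we take the costs to be integers of absolute value at most $W\ge2$. The notation $\tilde O$ hides powers of $\log m$, and $0<\epsilon\le1$ throughout.

## 3 Block Updates and Their Margins

For binary variables $x_i$ and factors $\theta_f$, the dual objective is

$$L(\delta)=\sum_i\max_{x_i}\bar\theta_i(x_i)+\sum_f\max_{x_f}\bar\theta_f(x_f),$$

where $\bar\theta_i=\theta_i+\sum_{f\ni i}\delta_{fi}$ and $\bar\theta_f=\theta_f-\sum_{i\in f}\delta_{fi}$. To keep messages finite, we assume that each $\theta_i$ is finite and that each state of each $i\in f$ occurs in some assignment with finite $\theta_f$.

### 3.1 The Set of Optimal Updates

Fix a factor $f$ on $m$ variables. An *optimal update* minimizes $L$ over the block $\{\delta_{fi}\}_{i\in f}$. The function $h=\bar\theta_f+\sum_{i\in f}\bar\theta_i$ does not depend on this block. Let $x^*$ maximize $h$, and define the *loss* of an assignment and the *gap* of a variable by

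$$\ell(x)=h(x^*)-h(x),\qquad g_i=\min\{\ell(x):x_i\ne x_i^*\}.$$

The two max-marginals of variable $i$ are $h(x^*)$ and $h(x^*)-g_i$.

The terms of $L$ that involve the block sum to at least $h(x^*)$, with equality exactly when $x^*$ maximizes each of them. In terms of the *margins* $\beta_i=\bar\theta_i(x_i^*)-\bar\theta_i(1-x_i^*)$ after the update, this condition reads

$$\beta\ge0,\qquad \sum_{i:\,x_i\ne x_i^*}\beta_i\le\ell(x)\quad\text{for all }x.\tag{1}$$

Conversely, any such $\beta$ is realized by

$$\delta_{fi}(x_i)\leftarrow\delta_{fi}(x_i)-\bar\theta_i(x_i)-\beta_i\,1[x_i\ne x_i^*].\tag{2}$$

Up to additive constants, the optimal updates are therefore the solutions of Eq. 1. This description corresponds to the modular minorants of Shekhovtsov et al. (2016) and the admissible messages of Swoboda et al. (2017).

Every solution has $\beta\le g$. We say that an optimal update has *share* $\rho\in(0,1]$ if $\beta_i\ge\rho g_i$ for all $i$. MPLP chooses $\beta=g/m$, and so has share $1/m$. The solution $\beta=0$ needs no max-marginals, but it tells the other factors nothing.

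### 3.2 Formal Guarantees

The share controls the progress that an update makes possible. Call $\delta$ *arc consistent* if there are nonempty sets $S_i\subseteq\operatorname{argmax}\bar\theta_i$ such that, for all $f$ and $i\in f$, each state in $S_i$ extends to a maximizer of $\bar\theta_f$ that lies in $\prod_{j\in f}S_j$.

**Theorem 1.**

1. *Suppose that $f$ is updated with share $\rho$, and then another factor is updated optimally. The second update decreases $L$ by at least $\rho$ times as much as it would after any other optimal update of $f$. If $\rho\ge1/m$, it decreases $L$ by at least as much as it would after the MPLP update of $f$.*
2. *Suppose that the factors are updated cyclically with positive shares. Then $L$ stays constant forever if and only if the starting point is arc consistent. In particular, the method stalls at the same points as MPLP.*

The proof is in appendix A.1. The first part is in the spirit of the dominance relation of Tourani et al. (2018), and the second is close to the relative interior rule of Werner et al. (2020). Our question is now precise: how quickly can we compute an update with share at least $1/m$?

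## 4 Exact Max-Marginals of the Tree Factor

### 4.1 The Exchange Graph

Let $T^*$ be an optimal tree, with parent function $p$. We let each word $w$ also name the tree edge between $w$ and $p(w)$. Let $D(v)$ and $\mathrm{Anc}(v)$ be the sets of words that are descendants and ancestors of a word $v$, both including $v$. We set $\mathrm{Anc}(r)=\emptyset$.

For an arc $e=(a,b)$ outside $T^*$, let $\Delta_e=c(e)-c(a,p(a))$. Its *apex* $v_e$ is the lowest common ancestor of $a$ and $b$. Let $A_e$ be the set of words from $a$ up to, but excluding, $v_e$, and define $B_e$ in the same way from $b$. Then $Q_e=A_e\cup B_e$ is the set of edges of the tree path between $a$ and $b$.

The *exchange graph* $X$ has a node for each word and for each arc outside $T^*$. We call its directed edges *steps*. There is a step $a\to e$ of length $\Delta_e$ when $a$ owns $e$, and a step $e\to w$ of length $0$ for each $w\in Q_e$.

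A potential $\pi$ on the words gives each arc $e=(a,b)$ a *level* $\lambda_e=\pi(a)-\Delta_e$. The *reduced length* of the step $a\to e$ is $0$, and that of the step $e\to w$ is $\pi(w)-\lambda_e$. A walk from a word $u$ to a word $w$ has reduced length equal to its length plus $\pi(w)-\pi(u)$. We call $\pi$ *feasible* if no reduced length is negative.

**Lemma 2.** *A feasible integer potential exists, and can be found together with $T^*$ in time $O(m+n\log n)$. The gap of an arc $e\notin T^*$ is the length of a shortest cycle through $e$ in $X$. The gap of a tree arc is the smallest gap among the other arcs with the same owner.*

This lemma follows from standard facts on weighted matroid intersection. We include a proof in appendix A.2.

### 4.2 Relation to Min-Plus Products

**Theorem 3.**

1. *All max-marginals of the tree factor can be computed in time $O(n^2)$ plus one all-pairs shortest paths computation on $n$ nodes, with integer lengths in $[-2W,2W]$ and no negative cycle.*
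2. *The min-plus product of two $N\times N$ matrices with entries in $\{0,\dots,W\}$ can be computed in time $O(N^2)$ plus one MPLP update of a tree factor with $3N$ words and costs $O(NW)$.*

The proof is in appendix A.2. Shortest paths reduce to $O(\log n)$ min-plus products, so for polynomially bounded costs the MPLP update has exactly the running time exponent of the min-plus product.

On a complete graph, the Floyd–Warshall algorithm thus gives all max-marginals in time $O(n^3)$, in place of the $O(n^4)$ of the direct method. The algorithm of Alman and Vassilevska Williams (2026) gives $O(n^{2.9995})$. On the other hand, an MPLP update in near-linear time $\tilde O(n^2)$ would compute min-plus products, and hence Boolean matrix products, in that time.

## 5 A Near-Linear Time Update

Our main result is that this obstacle disappears when a small relative error is allowed.

**Theorem 4.** *For the tree factor, a deterministic algorithm computes numbers $\hat g_e$ with $g_e\le\hat g_e\le(1+\epsilon)g_e$ for all arcs $e$, in total time $\tilde O(m\,\epsilon^{-1}\log W)$.*

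The error is relative to the gap, however small the gap is compared with the cost of the tree. In particular, ties are identified exactly. Approximate gaps suffice for an exact block minimization.

**Theorem 5.** *The tree factor has an optimal update with share $1/(2n(1+\epsilon))$ that can be computed in time $\tilde O(m\,\epsilon^{-1}\log W)$. For every $n\ge2$ there are costs on the complete graph for which no optimal update has share above $1/(2n)$.*

*Proof.* Let $\beta=\hat g/(2n(1+\epsilon))$, so that $\beta\le g/(2n)$. A tree $x$ differs from $x^*$ in at most $2n$ variables, and each of these has $g_e\le\ell(x)$. Thus Eq. 1 holds, and the share follows from $\hat g\ge g$.

For the second claim, give cost $0$ to $(1,r)$ and to the arcs $(i+1,i)$ and $(i,i+1)$ for $1\le i<n$. Give cost $1$ to all other arcs. The only tree of cost $0$ is the path attached to $r$ at word $1$. The reversed path, attached at word $n$, has loss $1$ and differs from it in $2n$ variables. These variables all have gap $1$, and by Eq. 1 their margins sum to at most $1$. □

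When $m=n^2$, every margin is at least $n/(2+2\epsilon)$ times the margin of MPLP. Up to logarithmic factors, this stronger update costs as much as a subgradient step.

### 5.1 What Makes Approximation Easier?

Lemma 2 asks for a shortest cycle through every arc, so each owner is a different target. We show that, for the right potential, the targets can be enlarged until they are nested along the tree.

Let $d(u,w)$ be the distance between words in $X$, and define the *canonical potential*

$$\pi(w)=-\min_u d(u,w).\tag{3}$$

It is feasible by the triangle inequality, and $0\le\pi\le2nW$. From now on, $\mathrm{dist}$ denotes distance in the reduced lengths of this potential.

**Theorem 6.**

1. *If $e\notin T^*$ is owned by $a$, then $g_e=\mathrm{dist}(e,\mathrm{Anc}(a))$.*
2. *Let $v$ be a word. Start from a word in $D(v)$, or from an arc owned by such a word, and suppose that $\mathrm{Anc}(v)$ is reachable. Then some shortest walk to $\mathrm{Anc}(v)$ has all of its words in $D(z)$, where $z$ is its last node.*

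The proof is in appendix A.3. For $e\notin T^*$, define

$$\gamma_e=\min_{w\in B_e}\big[\pi(w)-\lambda_e+\mathrm{dist}(w,\mathrm{Anc}(v_e))\big],$$

where an empty minimum is $\infty$. Then

$$g_e=\min\Big\{\gamma_e,\ \min_{w\in A_e}\pi(w)-\lambda_e\Big\}.\tag{4}$$

Indeed, each finite term on the right is the reduced length of a walk from $e$ to $\mathrm{Anc}(a)$. Conversely, take the walk of part 2 from $e$, with $v=a$. If its first word is in $A_e$, it costs at least the second term. If its first word $w$ is in $B_e$, it ends at a common ancestor of $a$ and $w$. That ancestor lies in $\mathrm{Anc}(v_e)$, so the walk costs at least $\gamma_e$.

### 5.2 The Algorithm

Distances to nested sets are monotone, so their rounded values change only a few times. The next lemma exploits this. It is a version of the progressive Dijkstra method of Bernstein (2010), and is proved in appendix A.4.

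**Lemma 7.** *Consider a directed graph with $M$ nodes and edges in total, integer lengths in $[0,U]$, and node sets $Z_1\subseteq\dots\subseteq Z_k$ with $k\le M$. For any $M$ pairs $(u,i)$, the distances from $u$ to $Z_i$ can be overestimated by a factor of at most $1+\epsilon$ in total time $M\epsilon^{-1}\log(U+2)\,(\log M)^{O(1)}$.*

The sets $\mathrm{Anc}(v)$ are nested along any downward path. We therefore partition the words into *heavy paths*, by joining each non-leaf word to a child with the most descendants (Sleator and Tarjan, 1983). The ancestors of any word meet at most $1+\log_2n$ of these paths.

Let $H=(v_1,\dots,v_k)$ be a heavy path, listed downward from its top $t=v_1$. We build a graph $X_H$ with reduced lengths as follows.

- Take the subgraph of $X$ on the words in $D(t)$ and the arcs that they own.
- Add a sink $s$. For each arc node $e=(a,b)$ with $a\in D(t)$ and $b\notin D(t)$, add a step $e\to s$ of the following length, if it is finite:
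$$\min\Big\{\gamma_e,\ \min_{w\in A_e\setminus D(t)}\pi(w)-\lambda_e\Big\}.\tag{5}$$
- For each $e$ with apex on $H$, add a node $e'$ with steps $e'\to w$ of length $\pi(w)-\lambda_e$ for all $w\in B_e$.

With $Z_i=\{s,v_1,\dots,v_i\}$, we show in appendix A.4 that

$$\gamma_e=\mathrm{dist}_{X_H}(e',Z_i)\qquad\text{whenever }v_e=v_i.\tag{6}$$

The arcs in Eq. 5 have their apex strictly above $t$. We can therefore process the heavy paths from the top down, as in Fig. 1.

> **Inputs:** arc costs $c$ and an accuracy $\epsilon$.
>
> **Output:** an optimal update of the tree factor.
>
> **Algorithm:**
>
> - Compute $T^*$ and the canonical potential. Set $\hat\gamma_e=\infty$ for all arcs with apex $r$.
> - For each heavy path $H$, from the top down, build $X_H$ with $\hat\gamma$ in place of $\gamma$. Apply lemma 7 to Eq. 6, with accuracy $\epsilon/(2+2\log_2n)$, to obtain $\hat\gamma_e$ for the arcs with apex on $H$.
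> - Compute $\hat g$ from $\hat\gamma$ by Eq. 4, and extend it to the tree arcs by lemma 2.
> - Apply Eq. 2 with $\beta=\hat g/(2n(1+\epsilon))$.

**Figure 1:** The near-linear time update. All graphs are stored in the compressed form given in appendix A.4.

## 6 Matching and Supermodular Factors

Theorem 4 depends on the structure of trees. The gaps of a matching factor can encode the girth of an arbitrary directed graph: give the diagonal cost $0$ and the edges of the graph cost $1$. Approximating them closely would therefore detect directed triangles. A large share is still available, because we can find good margins without learning the gaps.

**Theorem 8.** *For the matching factor, an optimal update with share $1/(2n(1+\epsilon))$ can be obtained from an optimal matching and the dual solution of one minimum-cost circulation problem. With high probability it is computed in time $m^{1+o(1)}(\epsilon^{-1}\log W)^{O(1)}$.*

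The margins are reduced costs that are approximately balanced, in the sense of Schneider and Schneider (1991) and Orlin and Végh (2021). Appendix A.5 gives the circulation.

For a supermodular factor, identify assignments with sets and let $F(S)=h(\emptyset)-h(S)$, which is submodular. Let $s$ be the point of minimum Euclidean norm in the base polytope

$$\{s:\ s(S)\le F(S)\text{ for all }S,\ \ s(f)=F(f)\}.$$

Fujishige (1980) showed that $s(S)=F(S)$ for every level set $S=\{j:s_j\le\tau\}$. Computing $s$ is a standard way to carry out the maximization itself, and Djolonga and Krause (2015) use it for variational inference. For attractive pairwise models it takes one parametric maximum flow, which has the same time bound as one push-relabel computation (Gallo et al., 1989).

**Theorem 9.** *For a supermodular factor, $S^*=\{j:s_j<0\}$ maximizes $h$, and $\beta_i=|s_i|$ is an optimal update with share $1/m$.*

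*Proof.* For every $S$,

$$F(S)-F(S^*)\ \ge\ s(S)-s(S^*)=\sum_{j\in S\triangle S^*}|s_j|,$$

with equality for level sets. This shows that $S^*$ is optimal and that Eq. 1 holds. Given $i$, take $S=\{j:s_j\le s_i\}$ if $s_i\ge0$, and $S=\{j:s_j<s_i\}$ otherwise. Then $i\in S\triangle S^*$, and every $j\in S\triangle S^*$ has $|s_j|\le|s_i|$. Hence $g_i\le m|s_i|$. □

Both shares are optimal in the worst case, up to the factor $1+\epsilon$. As in theorem 5, it suffices to take a factor whose best and second-best assignments differ in $2n$ or $m$ variables, respectively.

## 7 Discussion

The cost of max-marginals has been a reason to prefer subgradient methods for combinatorial factors. For the three factors studied here, that cost can be avoided by choosing a different minimizer of the block. For the parsing factor, the MPLP update is as hard as a min-plus product, while an update with $\Omega(n)$ times its margins takes near-linear time.

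Our results concern the cost and strength of a single update. Theorem 1 does not compare entire runs, and the new updates can stall at suboptimal points just as MPLP can. If messages are stored in fixed precision, the margins should be rounded down. This preserves Eq. 1 and loses less than one unit per margin.

We have not run experiments, and the logarithmic factors in theorem 4 are substantial. For ordinary sentence lengths, the natural implementation is the $O(n^3)$ algorithm of theorem 3 followed by $\beta=g/(2n)$. We do not know whether the dependence on $\log W$ in theorem 4 can be removed.

## Appendix: Technical Details

### A.1 Proof of the Formal Guarantees

*Proof of theorem 1, part 1.* After $f$ is updated with margins $\beta$, an optimal update of another factor $f'$ decreases $L$ by

$$\Phi(\beta)=\min_{x_{f'}}\Big[R(x_{f'})+\sum_{i\in f\cap f'}\beta_i\,1[x_i\ne x_i^*]\Big].$$

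Here $R\ge0$ is the total amount by which $\bar\theta_{f'}$ and the $\bar\theta_i$ with $i\in f'\setminus f$ fall short of their maxima. It does not depend on $\beta$. Thus $\Phi$ is nondecreasing, and $\Phi(\rho g)\ge\rho\,\Phi(g)$. Both claims follow, since every optimal update has margins at most $g$ and MPLP has margins $g/m$. □

*Proof of theorem 1, part 2.* Let $M_i=\operatorname{argmax}\bar\theta_i$, and let $M_f$ be the set of maximizers of $\bar\theta_f$ that lie in $\prod_{i\in f}M_i$. An optimal update of $f$ leaves $L$ unchanged exactly when $M_f\ne\emptyset$. In that case $M_f=\operatorname{argmax}h$ both before and after the update. A positive share means that $\beta_i=0$ exactly when $g_i=0$. Hence each $M_i$ with $i\in f$ is replaced by the projection of $M_f$, and every other $M_{f'}$ is restricted accordingly.

If the starting point is arc consistent, this process never removes a state of $S_i$, or an initial maximizer of $\bar\theta_f$ in $\prod_i S_i$. So no $M_f$ becomes empty, and $L$ is constant. Conversely, if $L$ is constant, the sets shrink to nonempty limits in which each $M_i$ is the projection of each $M_f$ with $f\ni i$. These limits serve as the sets $S_i$. □

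### A.2 Proofs of the Exact Results

*Proof of lemma 2.* The algorithm of Edmonds (1967), as implemented by Gabow et al. (1986), runs in time $O(m+n\log n)$. It produces $T^*$, a laminar family of sets $S$ of words, and integers $y_S$ with the following properties:

- $y_S\ge0$ whenever $|S|\ge2$.
- $c(a,b)\ge\sum_{S:\,a\in S,\,b\notin S}y_S$ for every arc, with equality on $T^*$.
- Exactly one word of each $S$ has its parent outside $S$. Hence $S$ is connected in $T^*$.

Let $\pi_0(w)=\sum_{S\ni w,\,p(w)}y_S$, which is computed by lowest common ancestor queries in the laminar family. For $e=(a,b)$ and $w\in Q_e$, every set that contains $a$ and $b$ also contains $w$ and $p(w)$. Therefore

$$\Delta_e\ \ge\ \pi_0(a)-\sum_{S\ni a,b}y_S\ \ge\ \pi_0(a)-\pi_0(w).$$

So $\pi_0$ is feasible, and $X$ has no negative cycle.

Now regard the arcs as edges of an undirected multigraph. For a set $T$ of $n$ arcs, call a bijection $\sigma:T\setminus T^*\to T^*\setminus T$ an *exchange* if $\sigma(e)\in Q_e$ for all $e$. If $T$ is a spanning tree, then an exchange exists. If exactly one exchange exists, then $T$ is a spanning tree (Schrijver, 2003, corollary 39.12a and theorem 39.13).

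Let $T$ be a directed tree that contains $e$. The steps from owners to their new arcs, together with the steps of an exchange, form disjoint cycles of total length $c(T)-c(T^*)$. No cycle is negative, so the one through $e$ has at most this length.

Conversely, among the shortest cycles through $e$, take one with the fewest steps:

$$e=e_1\to w_1\to e_2\to\dots\to e_k\to w_k\to e_1.$$

Let $\psi_i=\Delta_{e_1}+\dots+\Delta_{e_i}$, and suppose that $w_j\in Q_{e_i}$. If $j<i$, the step $e_i\to w_j$ closes a cycle of length $\psi_i-\psi_j$, so $\psi_j\le\psi_i$. If $j>i$, it gives a cycle through $e$ with fewer steps. That cycle must be strictly longer, so $\psi_j<\psi_i$.

Any exchange $e_i\mapsto w_{j(i)}$ has $\sum_i\psi_{j(i)}=\sum_i\psi_i$. It therefore never has $j(i)>i$, and must be the identity. Replacing the tree arcs of $w_1,\dots,w_k$ by $e_1,\dots,e_k$ thus gives a spanning tree. Every word still has one parent, so this is a directed tree, and its loss is $\psi_k$.

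Finally, a tree omits the arc $(a,p(a))$ exactly when it uses another arc owned by $a$. □

*Proof of theorem 3, part 1.* Fix a word $a$ and re-root $T^*$ at $a$. Then $w\in Q_{(a,b)}$ exactly when $b$ lies beyond the edge $w$. One traversal therefore computes, for all $w$,

$$\kappa(a,w)=\min\{\Delta_e:\ a\text{ owns }e\notin T^*,\ w\in Q_e\}.$$

All-pairs shortest paths with the lengths $\kappa$ give $d$. By lemma 2, $g_e=\Delta_e+\min_{w\in Q_e}d(w,a)$. A second traversal evaluates this for all arcs owned by $a$. □

*Proof of theorem 3, part 2.* We adapt the path gadget used for replacement paths by Vassilevska Williams and Williams (2018). Let the matrices be $Y$ and $Y'$, and set $K=2W+1$ and $C=NK$. The words are $q_j,u_i,v_k$ for $1\le i,j,k\le N$, and $q_0=r$. The costs are as follows.

- The arcs $(q_j,q_{j-1})$, $(u_i,q_N)$ and $(v_k,q_N)$ cost $0$. They form an optimal tree.
- The arc $(u_i,v_k)$ costs $Y_{ik}$, and $(v_k,q_{j-1})$ costs $Y'_{kj}+(N-j)K$.
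- Every other arc costs $C$.

Consider trees that contain $(q_j,u_i)$. Using also $(u_i,v_k)$ and $(v_k,q_{j-1})$, and leaving all other parents unchanged, gives such a tree of cost

$$C+(N-j)K+Y_{ik}+Y'_{kj}<2C.$$

So the cheapest such tree has no second arc of cost $C$. Its chain of parents from $u_i$ must avoid $q_j$, and hence every $q_l$ with $l\ge j$. The chain therefore begins $u_i,v_k,q_{l-1}$ with $l\le j$. Since $K>2W$, the choice $l=j$ is best. We conclude that

$$g_{(q_j,u_i)}=C+(N-j)K+\min_k\,(Y_{ik}+Y'_{kj}),$$

and the MPLP margins $g/m$ reveal the product. □

### A.3 Proof of the Structural Theorem

All lengths in this section are reduced lengths. Given a word $z$ and $\tau\le\pi(z)$, consider the forest of tree edges $w$ with $\pi(w)\ge\tau$. Let $C(z,\tau)$ be the component that contains the edge $z$. Its top vertex is a proper ancestor of $z$, possibly $r$.

**Claim A.** *Let $w_0\to e_1\to w_1\to\dots\to w_k=z$ be a walk, and let $\pi(w_0)<\tau\le\pi(z)$. Then either the walk visits the top vertex of $C(z,\tau)$, or $\lambda_{e_j}<\tau\le\pi(w_j)$ for some $j$.*

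*Proof.* Let $w_j$ be the first word of the walk that is an edge of $C(z,\tau)$. Then $j\ge1$ and $\pi(w_j)\ge\tau$. Suppose that $\lambda_{e_j}\ge\tau$. By feasibility, every edge of the path $Q_{e_j}$ has potential at least $\tau$, so the whole path lies in the component. Its endpoint $w_{j-1}$ is then a vertex of the component whose parent edge is not in the component. Only the top vertex has this property. □

**Claim B.** *A walk from an arc $e$ to a word $z$ that visits no proper ancestor of $z$ has length at least $\pi(z)-\lambda_e$.*

*Proof.* Its first step $e\to w_0$ has length $\pi(w_0)-\lambda_e$. By claim A, the intervals $(\lambda_{e_j},\pi(w_j)]$ of the later steps cover $(\pi(w_0),\pi(z)]$. Those steps therefore have total length at least $\pi(z)-\pi(w_0)$. □

**Claim C.** *Let $z\in\mathrm{Anc}(a)$, and suppose that every word from $a$ up to, but excluding, $z$ has potential greater than $\pi(z)$. Then $\mathrm{dist}(z,a)=0$.*

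*Proof.* We may assume that $z\ne a$. Let $u$ attain the minimum in Eq. 3 for $a$. Then

$$0\le\mathrm{dist}(u,a)=d(u,a)+\pi(a)-\pi(u)=-\pi(u)\le0.$$

So $\pi(u)=0$, and there is a walk of length $0$ from $u$ to $a$. Let $\tau$ be the least potential among the words from $a$ up to, but excluding, $z$. Then $\pi(u)\le\pi(z)<\tau\le\pi(a)$, and the top vertex of $C(a,\tau)$ is $z$. The walk has no step of positive length, so by claim A it visits $z$. □

*Proof of theorem 6, part 1.* By lemma 2, $g_e=\mathrm{dist}(e,a)\ge\mathrm{dist}(e,\mathrm{Anc}(a))$. For the converse, take a shortest walk from $e$ to $\mathrm{Anc}(a)$, stopped at its first word $z'$ in that set.

Consecutive arcs of the walk have tree paths that share a vertex. The union of these paths is therefore connected. It contains the vertex $a$ and the edge $z'$, and hence every edge from $a$ up to and including $z'$. Among these edges let $z$ have the least potential, breaking ties toward $a$. Let $\tilde e$ be an arc of the walk with $z\in Q_{\tilde e}$.

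By claim B, the part of the walk after $\tilde e$ has length at least $\pi(z')-\lambda_{\tilde e}\ge\pi(z)-\lambda_{\tilde e}$. We can thus replace it by the single step $\tilde e\to z$ at no extra cost. By claim C, we can then continue from $z$ to $a$ for free. □

*Proof of theorem 6, part 2.* Take a shortest walk to $\mathrm{Anc}(v)$ with the fewest steps. It meets $\mathrm{Anc}(v)$ only at its last node $z$, so it visits no proper ancestor of $z$. Its starting word, or the owner of its starting arc, is in $D(v)\subseteq D(z)$.

Suppose that $\tilde e\to w$ is its first step to a word outside $D(z)$. The owner of $\tilde e$ is in $D(z)$, so the path $Q_{\tilde e}$ leaves $D(z)$ and contains the edge $z$. By claim B, the step $\tilde e\to z$ is no longer than the rest of the walk. This gives a shortest walk with fewer steps, a contradiction. □

### A.4 Analysis of the Algorithm

*Proof of lemma 7.* Let $d_i(u)$ be the distance from $u$ to $Z_i$, which is nonincreasing in $i$. Add the sentinel values $d_0=\hat d_0=\infty$ and $d_{k+1}=\hat d_{k+1}=0$. Let $\eta=\epsilon/(2\lceil\log_2(k+1)\rceil)$. To *round* an integer, increase it to the nearest integer with at most $\lceil\log_2(1/\eta)\rceil+1$ significant binary digits. This multiplies it by at most $1+\eta$.

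We bisect the index range recursively, starting with $(0,k+1)$. In an interval $(l,l')$ with estimates $\hat d_l\ge\hat d_{l'}$, call $u$ *active* if $\hat d_l(u)\ne\hat d_{l'}(u)$. An inactive node keeps the common value throughout the interval.

At the midpoint $i$, run Dijkstra's algorithm backward on the active nodes. A walk may stop at an active node of $Z_i$ at no charge, or at its first inactive node by paying that node's estimate. For each active $u$, round the result and clip it to $[\hat d_{l'}(u),\hat d_l(u)]$ to obtain $\hat d_i(u)$. Then recurse on both halves.

We claim that $d_i\le\hat d_i\le(1+\eta)^jd_i$ for a midpoint $i$ at depth $j\ge1$. By induction and monotonicity,

$$\hat d_l\ge d_i,\qquad \hat d_{l'}\le(1+\eta)^{j-1}d_i.$$

Hence the inactive estimates lie between $d_i$ and $(1+\eta)^{j-1}d_i$, and so do the results of Dijkstra's algorithm. Rounding costs one more factor $1+\eta$. The displayed inequalities show that clipping preserves both bounds. The depth is at most $\lceil\log_2(k+1)\rceil$, so the final factor is at most $e^{\epsilon/2}\le1+\epsilon$.

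For each $u$, the estimates are monotone in $i$ and take $O(\eta^{-1}\log(MU+2))$ values. At each depth, $u$ is active in at most that many intervals. We store an estimate only when it is computed, and recover the others by binary search. The active nodes of each half are found among those of the whole interval. Up to logarithmic factors, the work is then proportional to the total number of active nodes and their outgoing edges, which gives the stated time. □

*Proof of theorem 4.* We first prove Eq. 6. Since $B_e\subseteq D(v_e)$, it suffices to show that

$$\mathrm{dist}(w,\mathrm{Anc}(v_i))=\mathrm{dist}_{X_H}(w,Z_i)\qquad\text{for }w\in D(v_i).$$

Each step $e\to s$ stands for a walk in $X$ from $e$ to $\mathrm{Anc}(t)\subseteq\mathrm{Anc}(v_i)$. So the left side is at most the right side.

Conversely, take the walk from $w$ given by theorem 6, part 2, and let $z$ be its last node. If its words stay in $D(t)$, it is a walk to $Z_i$ in $X_H$. Otherwise, let $e\to w'$ be its first step to a word outside $D(t)$, where $e=(a,b)$. Then $a\in D(t)$ and $b\notin D(t)$. If $w'\in A_e$, this step alone costs at least the value in Eq. 5. If $w'\in B_e$, then $z$ is a common ancestor of $a$ and $w'$. So $z\in\mathrm{Anc}(v_e)$, and the walk from $e$ onward costs at least $\gamma_e$. In both cases we may replace that part of the walk by $e\to s$. This proves Eq. 6.

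Next we bound the error. Let $\epsilon'=\epsilon/(2+2\log_2n)$. If the values $\hat\gamma$ used in Eq. 5 overestimate $\gamma$ by at most a given factor, the distances in $X_H$ grow by at most the same factor. Lemma 7 contributes a further $1+\epsilon'$. By induction down the heavy paths,

$$\gamma_e\le\hat\gamma_e\le(1+\epsilon')^{1+\log_2n}\gamma_e\le(1+\epsilon)\gamma_e.$$

Eq. 4 and lemma 2 transfer these bounds to all the gaps.

It remains to store the graphs compactly. A *segment* is a run of $2^j$ consecutive words on an upward path. Let $\pi(I)$ be the least potential in a segment $I$. Create a node for each segment, identifying the one-word segments with the words. Join each longer segment $I$ to each of its halves $I'$ by a step of length $\pi(I')-\pi(I)\ge0$.

The words that an arc node $e$ or $e'$ reaches in one step form at most two upward runs. Each run is the union of two possibly overlapping segments. Replace the steps to these words by steps to the segments $I$, of length $\pi(I)-\lambda_e\ge0$. The lengths telescope, so all distances between the original nodes are unchanged. Each word now contributes $O(\log n)$ nodes and steps, and each arc contributes $O(1)$. The segments, apexes and path minima are found by ancestor doubling in $O(\log n)$ time per word or arc.

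This compression works for any feasible potential. Applying it to $X$ with $\pi_0$, one run of Dijkstra's algorithm with initial labels $\pi_0(u)$ returns the labels $\pi_0(w)+\min_ud(u,w)$. These give the canonical potential.

Finally, each word and its arcs belong to at most $1+\log_2n$ of the graphs $X_H$. The graphs therefore have total size $\tilde O(m)$, and their lengths are integers bounded by a polynomial in $nW$. Lemma 7 gives the running time. □

### A.5 Derivation of the Matching Update

*Proof of theorem 8.* Given an optimal matching, direct the unmatched edges from left to right with length $c(e)$, and the matched edges from right to left with length $-c(e)$. Perfect matchings correspond to unions of node-disjoint directed cycles, and the loss equals the total length. Thus $g_e$ is the length of a shortest cycle through $e$. If node potentials make all the reduced lengths $\beta_e$ nonnegative, then $\beta$ satisfies Eq. 1.

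Let $\tau_0=0$, $\tau_1=\lceil1/\epsilon\rceil$, and $\tau_{k+1}=\lfloor(1+\epsilon)\tau_k\rfloor$ for $k\ge1$. Multiply the costs by $2n\tau_1+1$, so that any gap of at most $2n\tau_1$ is zero. We undo this scaling at the end. Let $K\ge1$ be the first index for which $\tau_K$ bounds the absolute values of the scaled costs. Then $K=O(\epsilon^{-1}\log(nW))$, and every gap is at most $2n\tau_K$. Set $u_k=(m+1)^{K-k}$ for $1\le k\le K$, and $u_{K+1}=0$.

Replace each edge by parallel copies $0,\dots,K$. The cost of copy $k$ is the length of the edge minus $\tau_k$. Its capacity is $u_k-u_{k+1}$ if $k\ge1$, and is infinite if $k=0$. Take a minimum-cost circulation and optimal node potentials. Let $\phi_e$ be the total flow on the copies of $e$, and let $\beta_e$ be the reduced length of $e$. Complementary slackness gives $\beta_e\ge0$ and, for $1\le k\le K$,

$$\beta_e<\tau_k\ \Rightarrow\ \phi_e\ge u_k,\qquad\qquad \phi_e>u_{k+1}\ \Rightarrow\ \beta_e\le\tau_k.$$

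If $\beta_e\ge\tau_K$, then $g_e\le2n\beta_e$. Otherwise, let $\tau_{k-1}\le\beta_e<\tau_k$. Decompose $\phi$ into at most $m$ simple cycles. Some cycle through $e$ carries flow at least $u_k/m>u_{k+1}$, so all of its edges have reduced length at most $\tau_k$. Hence $g_e\le2n\tau_k$. If $k=1$, this forces $g_e=0$. If $k>1$, it gives $g_e\le2n(1+\epsilon)\beta_e$.

Cycles that use only copies numbered $0$ have nonnegative cost, so some optimal circulation puts at most $mu_1$ on each such copy. We may therefore replace the infinite capacities by $mu_1+1$ without affecting the argument. The network has $O(mK)$ edges, and its capacities have $O(K\log m)$ bits. The almost-linear time algorithm of Chen et al. (2022), whose running time is polynomial in the bit length, finds both the matching and the circulation. One near-linear time shortest path computation in the residual network (Bernstein et al., 2022) then gives the potentials. □
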